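# Tight approximation thresholds for risk-averse k-clubs with finitely many scenarios

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the problem of finding a $k$-club of minimum risk in a graph whose vertices carry nonnegative random losses, given by a list of scenarios. Rysz, Mahdavi Pajouh, Krokhmal and Pasiliao proved the problem NP-hard using one non-coherent risk measure and exponentially many scenarios. We show that for every fixed $k\ge2$, three scenarios suffice for every fixed lower semicontinuous, expectation-bounded risk measure. For $k\ge 2$, a law-invariant coherent risk measure $\rho$, and a fixed number $N\ge3$ of equally likely scenarios, the best polynomial-time approximation ratio is exactly $\rho(\mathbf 1_A)/\mathsf P(A)$, where $A$ consists of two scenarios, unless P = NP. This ratio is attained by an algorithm that returns a shortest path. We also extend the earlier hardness theorem for general graph properties to every fixed law-invariant, convex, expectation-bounded risk measure, using polynomially many scenarios.

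**Keywords:** $k$-club; stochastic vertex weights; coherent risk measures; computational complexity; approximation threshold

## 1 Introduction

Cohesive groups in networks are often modeled by *$k$-clubs*, the vertex sets that induce subgraphs of diameter at most $k$. Finding a largest $k$-club is NP-hard [3, 5], and strong inapproximability bounds are known [2]. A subset of a $k$-club need not be a $k$-club, and even testing maximality is NP-hard [13]. Several authors have considered clubs that must contain prescribed vertices. Dondi and Lafond [7] use this question for 2-clubs in a parameterized hardness proof. Garvardt, Komusiewicz and Sommer [9] combine it with a lower bound on the order of the club.

When the vertices carry uncertain losses, one may ask for the cluster that supports the least risky allocation of a unit resource. This model was developed for hereditary properties in [16], and for $k$-clubs by Rysz, Mahdavi Pajouh, Krokhmal and Pasiliao [15]. Theorem 1 of [15] transfers NP-hardness from the maximum subgraph problem for a property $\mathcal Q$ to its risk-averse counterpart. There the risk measure is part of the instance, and the reduction selects mean plus variance, which is not coherent. It also uses $n$ independent Bernoulli weights, which amount to $2^n$ scenarios. That proof therefore leaves open the complexity for a prescribed coherent measure and an explicit scenario list, which is the setting of the computations in [15]. We know of no later work that settles this question or determines the approximability of the problem.

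In this study we strengthen that theorem in three ways. First, for any property $\mathcal Q$, hardness transfers for *each fixed* law-invariant, convex, expectation-bounded measure, with $n^2$ scenarios (Theorem 1). For law-invariant coherent measures, inapproximability transfers as well (Theorem 2).

Second, for $k$-clubs with $k\ge2$, hardness holds for each fixed lower semicontinuous, expectation-bounded measure with only *three* scenarios (Theorem 4). The main tool is a graph in which either one $k$-club contains all of $m$ prescribed vertices, or no $k$-club contains three of them (Theorem 3).

Third, for $k\ge2$, law-invariant coherent measures, and $N\ge3$ equally likely scenarios, we determine the *exact* approximation threshold, assuming P ≠ NP (Theorem 6). For Conditional Value-at-Risk at level $\alpha$, it equals $\min\{N/2,\,1/(1-\alpha)\}$.

Section 2 sets up the model. Section 3 contains the hardness results and the matching algorithm. Section 4 evaluates the threshold for the risk measures used in [15].

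## 2 Risk-averse k-club problem in the scenario model

Let $G=(V,E)$ be a graph with $n$ vertices. A nonempty set $S\subseteq V$ is a *$\mathcal Q$-set* if $G[S]$ has property $\mathcal Q$. The *maximum $\mathcal Q$ problem* asks for a largest $\mathcal Q$-set. Its decision version asks, for a positive integer $q$, whether some $\mathcal Q$-set has more than $q$ vertices.

The probability space consists of $N$ scenarios with positive rational probabilities, so random variables are vectors in $\mathbb R^N$. We write $e_1,\dots,e_N$ for the unit vectors. Each vertex $i$ has a weight $X_i\in\mathbb Q_+^N$, listed in the input. For a lower semicontinuous (l.s.c.) risk measure $\rho:\mathbb R^N\to\mathbb R$, the risk of a set is defined as in [15, 16]:

$$
\mathscr R(S)=\min\Big\{\rho\Big(\sum_{i\in S}u_iX_i\Big):\ \sum_{i\in S}u_i=1,\ u\ge0\Big\}. \tag{1}
$$

The *risk-averse $\mathcal Q$ problem* asks for a $\mathcal Q$-set of minimum risk. Its decision version asks whether some $\mathcal Q$-set has $\mathscr R(S)<c$ for a given rational $c$. For $k$-clubs the problem is denoted RA-$k$. Throughout, $\rho$ and $k$ are fixed. A *$\beta$-approximation algorithm*, for $\beta\ge1$, returns a feasible set whose risk is at most $\beta$ times the minimum.

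A risk measure is *expectation-bounded* if $\rho(X)\ge\mathsf EX$, with equality exactly for constant $X$. It is *monotone* if $X\le Y$ implies $\rho(X)\le\rho(Y)$. It is *coherent* [1] if it is monotone, subadditive and positively homogeneous, and $\rho(X+a)=\rho(X)+a$ for constants $a$. A *law-invariant* measure is defined on all finite spaces of equally likely scenarios and depends only on the distribution of its argument. **Whenever law invariance is assumed, the scenarios are equally likely.**

A convex law-invariant measure satisfies

$$
\rho(Z)\le\rho(Y)\quad\text{if $Z$ is a convex combination of coordinate permutations of $Y$.} \tag{2}
$$

For a law-invariant coherent measure and a rational $\tau\in(0,1]$, choose an event $A$ of probability $\tau$ and put

$$
\varphi(\tau)=\frac{\rho(\mathbf 1_A)}{\tau},\qquad \kappa=\sup_\tau\varphi(\tau).
$$

The value $\kappa=\infty$ is allowed. The following facts are elementary. Part (c) is a finite form of the known "collapse to the mean" phenomenon; see [4].

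**Proposition 1.** *Let $\rho$ be law-invariant and coherent.*

*(a) $\mathsf EX\le\rho(X)$ for all $X$. If $\kappa<\infty$, then $\rho(X)\le\kappa\,\mathsf EX$ for $X\ge0$.*

*(b) If the weights in $S$ are unit vectors and exactly $s$ different ones occur, then $\mathscr R(S)=\varphi(s/N)/N$. The function $\varphi$ is nonincreasing, and $1\le\varphi(\tau)\le1/\tau$.*

*(c) Either $\rho=\mathsf E$ or $\rho$ is expectation-bounded.*

**Proof:** (a) Averaging over all permutations in (2) gives the first inequality. The second follows from subadditivity, homogeneity, and $\rho(e_j)\le\kappa/N$.

(b) By (2), it is optimal to spread the resource equally over the $s$ unit vectors, which gives the formula. Since $\mathscr R$ does not increase when $S$ grows, $\varphi$ is nonincreasing. The bounds follow from (a) and $\rho(\mathbf 1_A)\le1$.

(c) Suppose that $\rho(X)=\mathsf EX$ for a nonconstant $X$. Given any $Y$, realize $X$ and $Y$ on a common space. The permutations of $X-\mathsf EX$ span the hyperplane of zero-mean vectors and average to $0$. Their convex hull therefore contains a neighborhood of $0$ in that hyperplane, and $\rho\le0$ there by (2). Homogeneity gives $\rho(Y-\mathsf EY)\le0$, so $\rho(Y)=\mathsf EY$. $\square$

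## 3 Complexity and approximation of risk-averse k-club problems

We begin with an arbitrary property $\mathcal Q$ and let the number of scenarios grow with the graph. We then turn to $k$-clubs with a fixed number of scenarios.

### 3.1 Computational complexity for a fixed risk measure

Call $\rho$ *polynomially computable* if, for rational $X$, the value $\rho(X)$ can be computed within additive error $1/m$ in time polynomial in $m$ and the encoding length of $X$.

**Theorem 1.** *Let $\rho$ be any fixed law-invariant, convex, expectation-bounded risk measure. For $n\ge 2$ vertices, one can construct in polynomial time weights on $n^2$ scenarios, independent of $\rho$ and $\mathcal Q$, for which the $\mathcal Q$-sets of minimum risk are exactly the largest $\mathcal Q$-sets.*

*Hence, if the decision version of the maximum $\mathcal Q$ problem is NP-hard, then finding a $\mathcal Q$-set of minimum risk is NP-hard. If, in addition, $\rho$ is polynomially computable, then the decision version of the risk-averse $\mathcal Q$ problem is NP-hard.*

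**Proof:** We first record two facts. For a constant $a$ and $0<\lambda<1$, convexity gives $\rho(X+a)\le(1-\lambda)\rho\big(X/(1-\lambda)\big)+a$. Letting $\lambda\to0$, and repeating the argument with $-a$, we get $\rho(X+a)=\rho(X)+a$.

Next, let $Y$ be symmetrically distributed on $\{-h,0,h\}$. Then

$$
\mathsf EZ=0,\quad |Z|\le h,\quad \mathsf E|Z|\le\mathsf E|Y|\quad\Longrightarrow\quad\rho(Z)\le\rho(Y). \tag{3}
$$

To see this, realize both variables on $N$ equally likely scenarios, with $Y=h$ on $b$ of them. The sum of the $\ell$ largest entries of $Z$ is at most $h\min\{\ell,b,N-\ell\}$, which is the corresponding sum for $Y$. So $Y$ majorizes $Z$. By Rado's theorem [14], $Z$ is then a convex combination of permutations of $Y$, and (2) applies.

Take the pairs $(v,w)\in V\times V$ as scenarios, and set

$$
X_i(v,w)=n^2\big(1+\mathbf 1\{v=i\}-\mathbf 1\{w=i\}\big)\ge0 .
$$

An allocation $u$ has loss $n^2(1+u_v-u_w)$. Permuting $u$ permutes the scenarios, so by (2) the uniform allocation on $S$ is optimal in (1). For $|S|=s$ we obtain

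$$
\mathscr R(S)=r_s:=n^2+\rho(Y_s),
$$

where $Y_s$ is symmetric on $\{-n^2/s,0,n^2/s\}$ and $\mathsf E|Y_s|=2(n-s)$.

Let $\delta>0$ be the risk of a variable that is uniform on $\{-1,1\}$, and let $1\le s<n$. By (3), $\rho(Y_s)\ge\delta$. Put $\lambda=1-1/n$. Both $s/(s+1)$ and $(n-s-1)/(n-s)$ are at most $\lambda$, so (3) also gives $\rho(Y_{s+1}/\lambda)\le\rho(Y_s)$. Convexity and $\rho(0)=0$ now imply $\rho(Y_{s+1})\le\lambda\rho(Y_s)$. Therefore

$$
r_s-r_{s+1}\ge\delta/n .
$$

Thus minimizing risk is the same as maximizing order.

For the decision version we may assume $q<n$. Compute a rational $c$ within $\delta/(4n)$ of $(r_q+r_{q+1})/2$. Then $\mathscr R(S)<c$ if and only if $|S|>q$. $\square$

Mean plus variance satisfies all these hypotheses, so Theorem 1 contains the case proved in [15]. By Proposition 1(c), it also applies to every law-invariant coherent measure other than the expectation. For these measures there is a quantitative version.

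**Theorem 2.** *Let $\rho$ be law-invariant and coherent, and let $N$ be part of the input. If the risk-averse $\mathcal Q$ problem has a polynomial-time $\beta$-approximation algorithm for some constant $\beta<\kappa$, then the maximum $\mathcal Q$ problem has a polynomial-time constant-factor approximation algorithm.*

**Proof:** Choose rationals $\tau,\varepsilon\in(0,1)$ with $\varphi(\tau)>\beta/(1-\varepsilon)$. For each power of two $N\le n$, take a polynomial-size family of maps $h:V\to\{1,\dots,N\}$ whose values are uniform and pairwise independent. Truncated affine maps over a field of characteristic two provide the standard construction; cf. [6]. Run the algorithm with $X_i=e_{h(i)}$ for every $N$ and $h$, and keep the largest set returned.

Let $S^*$ be a largest $\mathcal Q$-set, and put $q=|S^*|$. We claim that the set kept has more than $\tau\varepsilon q/2$ vertices. This is clear if $\varepsilon q<1$. Otherwise, consider the $N$ with $\varepsilon q/2<N\le\varepsilon q$.

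For a random $h$, the number of vertices of $S^*$ with a given image has mean $q/N$ and variance at most $q/N$. By Chebyshev's inequality it is zero with probability at most $\varepsilon$. Hence $|h(S^*)|\ge(1-\varepsilon)N$ for some $h$. For this $h$, Proposition 1(b) bounds the minimum risk by $1/((1-\varepsilon)N)$. The returned set $S$ therefore satisfies

$$
\varphi\big(|h(S)|/N\big)\le\beta/(1-\varepsilon)<\varphi(\tau).
$$

It follows that $|S|\ge|h(S)|>\tau N>\tau\varepsilon q/2$. $\square$

**Corollary 1.** *Let $\mathcal Q$ be a hereditary property that holds for arbitrarily large graphs and fails for some complete or edgeless graph. Let $\rho$ be law-invariant and coherent, and let $N$ be part of the input. Unless P = NP, no constant ratio below $\kappa$ is achievable in polynomial time. If $\kappa<\infty$, the ratio $\kappa$ is achievable.*

**Proof:** For such properties, Lund and Yannakakis [12] showed that the maximum $\mathcal Q$ problem has no constant-factor approximation unless P = NP. Apply Theorem 2. Conversely, a single vertex of least expected loss is a $\kappa$-approximation by Proposition 1(a). $\square$

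This settles the case of cliques, $k=1$.

### 3.2 k-clubs through prescribed vertices

For a hereditary property, Carathéodory's theorem shows that some optimal set has at most $N+1$ vertices. When $N$ is fixed, only polynomially many sets need to be examined. This argument fails for $k$-clubs, because the vertices that receive the resource may need many others to connect them. The next theorem exploits that failure. Its last step uses pendant paths and a clique of auxiliary vertices, devices familiar from reductions for the maximum $k$-club problem [2, 3, 5].

**Theorem 3.** *Fix $k\ge2$ and $m\ge3$. Given a 3-CNF formula $\Phi$ with $\nu$ variables and $\mu$ clauses, one can construct in polynomial time a graph $G$ with $O(\nu+\mu)$ vertices, including terminals $t_1,\dots,t_m$, such that:*

*(i) if $\Phi$ is satisfiable, some $k$-club contains all the terminals;*

*(ii) if $\Phi$ is unsatisfiable, no $k$-club contains three terminals.*

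**Proof:** We first build a graph $H$ with a list of *critical* pairs of vertices. Call $W\subseteq V(H)$ *closed* if every critical pair contained in $W$ has a common neighbor in $W$. Steps 1 and 2 prove (i) and (ii) for closed sets. Steps 3–5 pass from closed sets to $k$-clubs.

*Step 1: The graph $H$.* Start with the terminals. For all $i<j$, add a vertex $w_{ij}$ adjacent to $t_i$ and $t_j$. For each triple $i<j<l$, add a separate copy of the following gadget.

- There is a vertex $y$ adjacent to $t_i$ and $w_{jl}$. The *anchors* of the gadget are $a_0=t_l$, $a_1=y$ and $a_2=t_j$, with subscripts read modulo 3.
- There are layers $L_0,\dots,L_M$ of new vertices, where $M=3(\nu+\mu)+1$. For $1\le h\le\nu$, the *variable layer* $L_{3h}$ has two vertices, labeled by the $h$th variable and its negation. For $1\le h\le\mu$, the *clause layer* $L_{3(\nu+h)+1}$ has one vertex labeled by each literal of the $h$th clause. Every other layer is a single vertex.
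- Every vertex of $L_s$ is adjacent to $a_s$ and, if $s<M$, to all of $L_{s+1}$. The vertex of $L_0$ is also adjacent to $w_{ij}$.

The critical pairs are listed below. The last four rows apply within each gadget.

| Critical pair | Set of common neighbors |
|---|---|
| any two terminals $t_i,t_j$, $i<j$ | $\{w_{ij}\}$ |
| $t_i$ and $w_{jl}$ | $\{y\}$ |
| $t_l$ and $w_{ij}$ | $L_0$ |
| $v\in L_s$ and $a_{s+1}$, for $s<M$ | $L_{s+1}$ |
| a variable-layer vertex and a clause-layer vertex with opposite labels | $\emptyset$ |

We verify the second column. The terminals are pairwise nonadjacent, and each new vertex of a gadget is adjacent to at most one terminal. This gives the first row.

The nonterminal neighbors of $w_{ij}$ are the $y$-vertices of triples $(i',i,j)$ and the $L_0$-vertices of triples $(i,j,l')$. Their unique terminal neighbors are $t_{i'}$ and $t_{l'}$, respectively. This gives the second and third rows.

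Apart from $L_{s+1}$, a vertex of $L_s$ is adjacent only to $a_s$ and $L_{s-1}$, with $w_{ij}$ replacing $L_{s-1}$ when $s=0$. None of these is adjacent to $a_{s+1}$, which gives the fourth row. Finally, a variable layer and a clause layer have different anchors, and their indices differ by at least four. This gives the last row.

Color $t_i$ and $w_{ij}$ with color $i$. In the gadget of $(i,j,l)$, give $y$ color $i$, and give each layer $L_s$ the color of $a_s$. The three anchors then have different colors, and the table shows the following:

(∗) The two vertices of a critical pair are nonadjacent and have different colors. Each of their common neighbors has the color of one of them.

*Step 2: Closed sets.* Suppose that $\Phi$ has a satisfying assignment. Take all terminals, all $w_{ij}$, all $y$-vertices, and one vertex from every layer, choosing a true literal in each labeled layer. By the table, this set is closed.

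Conversely, let a closed set $W$ contain $t_i,t_j,t_l$, with $i<j<l$. The first row puts $w_{ij}$ and $w_{jl}$ in $W$. The next two rows put $y$ and $L_0$ in $W$. All three anchors now lie in $W$, so the fourth row shows by induction that $W$ meets every layer of this gadget.

Choose a vertex of $W$ in each variable layer and make its label true. By the last row, every clause-layer vertex of this gadget that lies in $W$ has a true label. Thus $\Phi$ is satisfiable.

*Step 3: Subdivision.* Put $r=\lfloor k/2\rfloor\ge1$. Replace each edge of $H$ by a path, of length $r$ if its ends have the same color and of length $k-r$ otherwise. Call the resulting graph $H'$. The new vertices get color 1 and belong to no critical pair.

By (∗), a two-edge path of $H$ joining a critical pair now has length exactly $k$. Any other path of $H$ joining that pair has at least three edges, at least one of which has differently colored ends. Its new length is at least $(k-r)+2r>k$.

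*Step 4: Joining the noncritical pairs.* Attach to each $x\in V(H')$ a pendant path of length $\lceil k/2\rceil-1$, and call its far end $x'$. For $k=2$ this means $x'=x$. Complete the graph $G$ as follows.

- If $k$ is odd, add the edge $x'z'$ for each noncritical pair $\{x,z\}\subseteq V(H')$. Add one *hub* adjacent to every $x'$.
- If $k$ is even, add a *hub* for each $x\in V(H')$ and each color $i$. Join it to $x'$ and to every $z'$ such that $z$ has color $i$ and $\{x,z\}$ is not critical. Make the hubs a clique.

In the even case, vertices of one color never form a critical pair. So $x'$ and $z'$ are adjacent to a common hub exactly when $\{x,z\}$ is not critical.

A *detour* is a path between two vertices of $H'$ whose interior is nonempty and lies outside $H'$. For either parity, every detour has length at least $k$, and a detour between a critical pair has length at least $k+1$. Every noncritical pair has a detour of length $k$ that uses only vertices of its own two pendant paths and possibly a hub. Since $H$ has $O(\nu+\mu)$ vertices and edges, $G$ has $O(\nu+\mu)$ vertices.

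*Step 5: Correctness.* Let $S$ be a $k$-club of $G$. A critical pair in $S$ is joined in $G[S]$ by a path of length at most $k$. A detour contained in this path would be the whole path, which is impossible for a critical pair. So the path lies in $H'$, and by Step 3 it passes through a common neighbor of the pair in $H$. Hence $S\cap V(H)$ is closed, and Step 2 gives (ii).

For (i), let $W$ be a closed set containing all the terminals. Obtain $W'$ from $W$ by adding the subdivision vertices of the edges of $H[W]$. Let $S$ consist of $W'$, the pendant paths attached to $W'$, and all hubs. Critical pairs in $W'$ are within distance $k$ in $G[S]$ by closedness and Step 3. Noncritical pairs in $W'$ are within distance $k$ by their detours.

It remains to consider pairs with a vertex in $S\setminus W'$. If $k=2r+1$, vertices of $W'$ are within distance $r+1$ of the hub in $G[S]$, and all other vertices are within distance $r$. If $k=2r$, vertices of $W'$ are within distance $r$ of the clique of hubs, and all others are within distance $r-1$. In both cases the remaining pairs are within distance $k$. So $S$ is a $k$-club. $\square$

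Our first application needs no convexity, law invariance or computability assumption.

**Theorem 4.** *Fix $k\ge2$, a probability space with $N\ge3$ scenarios, and any l.s.c. expectation-bounded risk measure on it. The decision version of RA-$k$ is NP-hard, even when only three vertices have nonconstant weights.*

**Proof:** Partition the scenarios into nonempty events $B_1,B_2,B_3$, and apply Theorem 3 with $m=3$. Give $t_i$ the weight $Z_i=\mathbf 1_{B_i}/\mathsf P(B_i)$, and give all other vertices the constant weight 2. Since $\sum_i\mathsf P(B_i)Z_i=1$, a set containing all three terminals has risk 1.

For a set with at most two terminals, the loss of every allocation lies in the compact set

$$
K=\bigcup_{i<j}\operatorname{conv}\{Z_i,Z_j,2\}.
$$

A member of $K$ either has mean greater than 1, or has mean 1 and vanishes on one of the three events. In both cases its risk exceeds 1. By lower semicontinuity, $\min_K\rho>1$.

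Fix a rational $c$ with $1<c\le\min_K\rho$. It does not depend on $\Phi$. A $k$-club of risk less than $c$ exists if and only if $\Phi$ is satisfiable. $\square$

### 3.3 An optimal approximation algorithm

Two vertices at distance at most $k$ always lie in a common $k$-club, namely a shortest path between them. This suggests the *best-pair rule*: among all $i,j$ with $d_G(i,j)\le k$, allowing $i=j$, minimize $\mathscr R(\{i,j\})$ and return a shortest $i$–$j$ path. The rule requires $O(n^2)$ one-dimensional minimizations of $\rho$.

For a finite set $T\subset\mathbb R^N$, let $D(T)$ be the union of the segments $[x,z]$ with $x,z\in T$. Let $\gamma(\rho)\in[1,\infty]$ be the infimum of all $\beta\ge1$ such that

$$
\min_{D(T)}\rho\ \le\ \beta\min_{\operatorname{conv}T}\rho\qquad\text{for every finite nonempty }T\subset\mathbb Q_+^N. \tag{4}
$$

We use the exponential time hypothesis (ETH) in the following form [10]: 3-SAT cannot be solved in time $2^{o(\nu+\mu)}$.

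**Theorem 5.** *Fix $k\ge2$, a finite probability space, and a monotone l.s.c. risk measure with $\rho(0)=0$. If $\gamma(\rho)<\infty$, the best-pair rule has ratio at most $\gamma(\rho)$. For $1\le\beta<\gamma(\rho)$, RA-$k$ has no polynomial-time $\beta$-approximation algorithm unless P = NP, and none running in time $2^{o(n)}$ unless ETH fails.*

**Proof:** Any two vertices of an optimal $k$-club are within distance $k$ in $G$. Applying (4) to the weights of that club proves the first claim.

Now let $1\le\beta<\gamma(\rho)$, and fix a set $T=\{z_1,\dots,z_m\}$ violating (4). Since $\rho\ge0$ on $\mathbb R_+^N$, we have $m\ge3$. In the graph of Theorem 3, give $t_i$ the weight $z_i$. Give every other vertex the constant weight equal to the largest entry occurring in $T$.

For a set with at most two terminals, the loss of every allocation dominates a point of $D(T)$. The risk of such a set is therefore at least $\min_{D(T)}\rho$. If $\Phi$ is satisfiable, the minimum risk is at most $\min_{\operatorname{conv}T}\rho$, so a $\beta$-approximate solution contains at least three terminals. If $\Phi$ is unsatisfiable, no $k$-club does. Counting the terminals in the output thus decides satisfiability, and $n=O(\nu+\mu)$. $\square$

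For $N=2$ and monotone $\rho$, we have $\gamma(\rho)=1$. Indeed, any point of the polygon $\operatorname{conv}T$ can be moved in direction $(-1,-1)$ to the boundary, which lies in $D(T)$. The best-pair rule is then exact. So the number three in Theorem 4 cannot be lowered for monotone measures that can be minimized efficiently along a segment, unless P = NP.

We now compute $\gamma(\rho)$ for law-invariant coherent measures and remove the need to evaluate $\rho$. For $x\in\mathbb R_+^N$ and $\theta\ge0$, put

$$
\sigma(x)=\sum_jx_j,\qquad U_\theta(x)=\sigma(x)+\theta\sum_j\big(2x_j-\sigma(x)\big)^+ .
$$

At most one term of the last sum is positive.

**Lemma 1.** *For every finite nonempty $T\subset\mathbb R_+^N$, the minimum of $U_\theta$ over $\operatorname{conv}T$ is attained in $D(T)$.*

**Proof:** Let $x^*$ be a minimizer, and put

$$
P=\{x\in\operatorname{conv}T:\sigma(x)\le\sigma(x^*)\},\qquad D=D(T)\cap P .
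$$

Every vertex of $P$ is a vertex of $\operatorname{conv}T$ or lies on one of its edges, and so belongs to $D$.

The set $D$ is connected. From any of its points, one can move along a segment to an endpoint in $T\cap P$ without increasing $\sigma$, and any two such endpoints are joined by a segment in $D$.

Consider the sets $O_j=\{x\in\mathbb R_+^N:2x_j>\sigma(x)\}$. They are convex, pairwise disjoint, and open relative to $\mathbb R_+^N$. If some $z\in D$ lies in none of them, then $U_\theta(z)=\sigma(z)\le\sigma(x^*)\le U_\theta(x^*)$, and we are done.

Otherwise, connectedness gives $D\subseteq O_j$ for a single $j$, and hence $P\subseteq O_j$. Then $U_\theta$ is linear on $P$, and its minimum over $P$ is attained at a vertex. $\square$

**Lemma 2.** *Let $\rho$ be law-invariant and coherent, and let $N\ge2$. Write $\varphi_1=\varphi(1/N)$ and $\varphi_2=\varphi(2/N)$. If*

$$
\varphi_1/\varphi_2-1\le\theta\le\varphi_1-1, \tag{5}
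$$

*then $U_\theta(x)\le N\rho(x)\le\varphi_2\,U_\theta(x)$ for all $x\in\mathbb R_+^N$.*

**Proof:** By homogeneity and symmetry, assume that $\sigma(x)=1$ and that $a=x_1$ is the largest coordinate.

If $a\le1/2$, then $U_\theta(x)=1\le N\rho(x)$. The polytope $\{z:0\le z\le1/2,\ \sigma(z)=1\}$ contains $x$, and its vertices are the points $(e_i+e_j)/2$ with $i\ne j$. Convexity gives $N\rho(x)\le\varphi_2$.

If $a>1/2$, then $U_\theta(x)=1+\theta(2a-1)$. From $x=(2a-1)e_1+\sum_{j\ge2}x_j(e_1+e_j)$ we get

$$
N\rho(x)\le(2a-1)\varphi_1+2(1-a)\varphi_2=\varphi_2+(2a-1)(\varphi_1-\varphi_2)\le\varphi_2U_\theta(x).
$$

For the lower bound, average the last $N-1$ coordinates. This produces $b\mathbf 1+(a-b)e_1$, where $b=(1-a)/(N-1)$ and $a-b\ge2a-1$. By (2) and coherence,

$$
N\rho(x)\ge Nb+(a-b)\varphi_1=1+(a-b)(\varphi_1-1)\ge U_\theta(x).\qquad\square
$$

**Algorithm 1** (with a fixed rational $\theta$ satisfying (5)).

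1. For all $i,j\in V$ with $d_G(i,j)\le k$, including $i=j$, minimize $U_\theta$ over $[X_i,X_j]$.
2. For a pair with the least value, return the vertices of a shortest $i$–$j$ path.

On a segment, $U_\theta$ is piecewise linear with at most $N$ breakpoints, each given by a linear equation $2x_j=\sigma(x)$. It suffices to examine these and the endpoints. The algorithm therefore takes $O(n^3+n^2N^2)$ arithmetic operations on rationals of polynomial length.

**Theorem 6.** *Fix $k\ge2$, a law-invariant coherent risk measure $\rho$, and a number $N\ge3$ of equally likely scenarios. Then*

$$
\gamma(\rho)=\varphi(2/N)=\frac N2\,\rho(e_1+e_2),
$$

*and this number exceeds 1 unless $\rho=\mathsf E$. Algorithm 1 attains this ratio for RA-$k$ in polynomial time. No smaller ratio is attainable in polynomial time unless P = NP, or in time $2^{o(n)}$ unless ETH fails. The lower bounds hold even for 0–1 weights of which only $N$ are nonconstant.*

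**Proof:** If $\rho\ne\mathsf E$, then $\varphi_2>1$ by Proposition 1(c). The interval (5) then has positive length and contains a rational number, which is nonnegative because $\varphi_1\ge\varphi_2$. If $\rho=\mathsf E$, take $\theta=0$. So Algorithm 1 is well defined.

Let $T\subset\mathbb Q_+^N$ be finite and nonempty, and let $x^*$ minimize $\rho$ over $\operatorname{conv}T$. By Lemma 1, some $z\in D(T)$ has $U_\theta(z)\le U_\theta(x^*)$. For every $z\ge0$ satisfying this inequality, Lemma 2 gives

$$
N\rho(z)\le\varphi_2U_\theta(z)\le\varphi_2U_\theta(x^*)\le\varphi_2N\rho(x^*). \tag{6}
$$

Hence $\gamma(\rho)\le\varphi_2$. When $T$ is the set of weights of an optimal $k$-club, Algorithm 1 examines all of $D(T)$. So (6) applies to the point it selects, and the returned path is a $\varphi_2$-approximation.

For $T=\{e_1,\dots,e_N\}$, Proposition 1(b) gives $\min_{D(T)}\rho=\varphi_2/N$ and $\min_{\operatorname{conv}T}\rho=1/N$. Thus $\gamma(\rho)=\varphi_2$. Using this $T$ in the proof of Theorem 5 gives the lower bounds with the stated weights. $\square$

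**Corollary 2.** *Fix $k\ge1$ and a law-invariant coherent risk measure, and let $N$ be part of the input. Assume P ≠ NP. If $\kappa<\infty$, the best polynomial-time approximation ratio for RA-$k$ is exactly $\kappa$. If $\kappa=\infty$, no constant ratio is achievable in polynomial time.*

**Proof:** A single vertex of least expected loss gives the upper bound. The lower bound follows from Corollary 1 for $k=1$. For $k\ge2$ it follows from Theorem 6, since $\varphi(2/N)\to\kappa$. $\square$

## 4 Case study: Thresholds for higher moment coherent risk measures

The computations in [15] use the measures of Krokhmal [11],

$$
\mathrm{HMCR}_{\alpha,p}(X)=\min_{\eta\in\mathbb R}\ \eta+C\,\|(X-\eta)^+\|_p,\qquad C=\frac1{1-\alpha},
$$

where $0<\alpha<1$ and $p\ge1$. They are law-invariant and coherent, and $p=1$ gives Conditional Value-at-Risk.

**Proposition 2.** *For $\mathrm{HMCR}_{\alpha,p}$, the threshold $\gamma$ of Theorem 6 equals $N/2$ if $N\le2C^p$. If $N>2C^p$, then*

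$$
(C-1)(N/2)^{1-1/p}\le\gamma\le C\,(N/2)^{1-1/p}.
$$

*In the latter range, $\gamma=C$ for $p=1$, and $\gamma=1+\sqrt{(C^2-1)(N/2-1)}$ for $p=2$.*

**Proof:** Let $\mathsf P(A)=\tau=2/N$ and $f(\eta)=\eta+C\|(\mathbf 1_A-\eta)^+\|_p$, so that $\gamma=\tau^{-1}\min f$. The function $f$ is convex. It equals $\eta$ for $\eta\ge1$, and $\eta+C\tau^{1/p}(1-\eta)$ on $[0,1]$. If $C\tau^{1/p}\ge1$, its minimum is $f(1)=1$.

Otherwise the minimum is attained at some $\eta\le0$ and is at most $f(0)=C\tau^{1/p}$. For the lower bound, put $\lambda=(C-1)\tau^{1/p}<1$ and $\zeta=1-\lambda+\lambda\mathbf 1_A/\tau$. Then $\zeta\ge0$, $\mathsf E\zeta=1$, and $\|\zeta\|_{p'}\le C$ for the conjugate exponent $p'$. Hölder's inequality gives $f(\eta)\ge\mathsf E[\zeta\mathbf 1_A]\ge\lambda$.

For $p=1$ and $\eta\le0$, we have $f(\eta)=\eta+C(\tau-\eta)$, which is least at $\eta=0$. For $p=2$ and $\eta\le 0$,

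$$
f(\eta)=\eta+C\sqrt{(\tau-\eta)^2+\tau(1-\tau)}.
$$

This is stationary at $\tau-\eta=\sqrt{\tau(1-\tau)/(C^2-1)}\ge\tau$, with value $\tau+\sqrt{(C^2-1)\tau(1-\tau)}$. $\square$

Table 1 lists the thresholds for $\alpha=0.9$. Its last column corresponds to the number of scenarios used in [15]. These are worst-case ratios and do not predict behavior on random instances.

| | $N=3$ | $N=10$ | $N=50$ | $N=250$ |
|---|---|---|---|---|
| $p=1$ | 1.5 | 5 | 10 | 10 |
| $p=2$ | 1.5 | 5 | 25 | ≈ 111.8 |
| $p=3$ | 1.5 | 5 | 25 | 125 |

Table 1: Best polynomial-time approximation ratios for RA-$k$, $k\ge2$, with $\mathrm{HMCR}_{0.9,p}$ and $N$ equally likely scenarios, assuming P ≠ NP.

## 5 Conclusions

NP-hardness of a maximum subgraph problem passes to its risk-averse version for every fixed law-invariant, convex, expectation-bounded measure, with polynomially many scenarios. For $k$-clubs with $k\ge2$, three scenarios suffice, and only lower semicontinuity and expectation-boundedness are needed. For such $k$, law-invariant coherent measures and $N\ge3$ equally likely scenarios, a suitably chosen shortest path achieves the ratio $\varphi(2/N)$, and any improvement is NP-hard. Under ETH, no improvement is possible in time $2^{o(n)}$ either. Under that hypothesis, the exponential worst-case running time of exact methods such as the branch-and-bound algorithm of [15] cannot be made subexponential, even with three scenarios, for any such measure other than the expectation.
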